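# LOWER BOUNDS FOR DESCENT ON THE GAP FUNCTION WITH APPLICATION TO THE TRAFFIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

Marcotte's algorithm brings the gap function of a monotone variational inequality with Lipschitz Jacobian below $\varepsilon$ in $O(1/\varepsilon)$ line searches. We show that, in the worst case over problems, dimensions and starting points, this order is optimal among deterministic descent algorithms that use exact searches and read the mapping only near their iterates. With a Lipschitz $p$th derivative, the optimal order is $\varepsilon^{-1/p}$. For randomized line search algorithms of the same kind, the bound $1/\varepsilon$ holds up to logarithmic factors on a network with eight links. On three parallel links, a polygonal path that halves a gap of $2\varepsilon$ without ever increasing it may require order $1/\varepsilon$ segments, however it is computed.

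*Key words:* Variational Inequality, Gap Function, Descent Methods, Lower Complexity Bounds, Network Equilibrium.

## 1. Introduction

Much is now known about the number of evaluations needed to solve a monotone variational inequality (Ouyang and Xu [12], H. Zhang et al. [15], Jiang and Yoon [7], for instance). The optimal methods are not required to decrease any objective. Marcotte [8] showed that one can insist on decreasing the gap function, although it is neither differentiable nor quasiconvex. His algorithm examines the mapping near the current point, builds a direction, and minimizes the gap globally along a segment. Its convergence proof gives a bound of $O(1/\varepsilon)$ iterations. One may ask whether better directions, memory or multidimensional searches would improve this bound.

In this paper we give three negative answers. In each of them the diameter of the feasible set and the relevant derivatives are bounded by an absolute constant. The problem depends on $\varepsilon$, and the task is only to reduce the gap from $2\varepsilon$ to $\varepsilon$.

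1. Suppose that the $p$th derivative of the mapping is Lipschitz. A deterministic algorithm that reads the mapping within distance $O(\varepsilon^{1/p})$ of its iterates, and moves to global minimizers of the gap on sets of bounded dimension, needs order $\varepsilon^{-1/p}$ iterations (Proposition 3). The dimension of the problem is of the same order. The bound is attained for every $p$.
2. On three parallel links with separable costs having Lipschitz derivatives, order $1/\varepsilon$ segments are needed by every polygonal path along which the gap is nonincreasing (Proposition 4). No restriction is placed on information. This bound is also attained.
3. On a network with eight links and asymmetric costs with Lipschitz Jacobian, randomized algorithms that read the costs within distance $O(\varepsilon)$ of their iterates need order $\varepsilon^{-1}/\log^6(1/\varepsilon)$ exact line searches (Proposition 5).

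After defining the algorithms, we establish the upper bounds and describe a family of problems with a narrow valley. We then prove the deterministic lower bound, and finally turn to traffic networks.

## 2. Problem formulation. Basic definitions. Known bounds

Let $\Phi\subset\mathbb R^n$ be nonempty, compact and convex. Let $F$ be monotone on $\Phi$, that is, $(x-y)^T(F(x)-F(y))\ge0$ for $x,y\in\Phi$. The solutions of the variational inequality are the zeros in $\Phi$ of the gap function (Hearn [5])

$$g(x)=\max_{u\in\Phi}\,(x-u)^TF(x).$$

Norms are Euclidean unless otherwise indicated.

**Definition 1.** For an integer $p\ge1$, the class $\mathcal M_p$ consists of the monotone problems with $\operatorname{diam}\Phi\le5$, with $F$ of class $C^{p+1}$, and with $\|F^{(j)}\|\le5$ on $\Phi$ for $0\le j\le p+1$.

**Definition 2.** A *descent algorithm of radius $\rho>0$ and search dimension $m$* is given $\Phi$ and $x^0\in\Phi$. At iteration $k=0,1,\dots$ it performs three steps.

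1. It reads the restriction of $F$ to $\{x\in\Phi:\|x-x^k\|\le\rho\}$.
2. It chooses a compact set $Q^k\subset\Phi$ that contains $x^k$ and whose affine hull has dimension at most $m$.
3. It receives the set of global minimizers of $g$ on $Q^k$, and chooses $x^{k+1}$ in this set.

The choices may depend arbitrarily on everything read or received so far. If every $Q^k$ is a segment, we speak of a *line search algorithm*.

The search is free of charge, but it reports only its minimizers. An algorithm that also exploited values of $F$ at distant points with a larger gap could imitate any method, and the descent requirement would be empty.

Algorithms A and B of [8], with fixed parameters and rules for breaking ties, are line search algorithms. Their inner loops evaluate $F$ within distance $O(g(x^k))$ of $x^k$, so their radius is $O(\varepsilon)$ when $g(x^0)=2\varepsilon$. The estimate $g(x^{k+1})\le(1-\alpha g(x^k)/12)\,g(x^k)$ of [8] gives $g(x^k)\le12/(\alpha k)$ for Algorithm A. The Newton direction of Marcotte and Dussault [9], followed by an exact search, also fits Definition 2.

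**Definition 3.** A *descent path* is a continuous, piecewise polynomial curve in $\Phi$ along which $g$ is nonincreasing. Its *degree* is the sum of the degrees of its pieces. For a polygonal path, this is the number of segments.

Without a descent requirement, a point with gap at most $\varepsilon$ can be found on $\mathcal M_p$ with $O(\varepsilon^{-2/(3p+2)})$ evaluations of $F,\dots,F^{(p)}$, up to logarithmic factors. For the residual criterion this exponent is optimal in high dimension (see [7, 15] and X. Zhang et al. [16]). For $p=1$ it equals $2/5$. The first-order lower bound $\Omega(1/\varepsilon)$ of [12] uses affine mappings, which a single Jacobian reveals, so it does not apply to the algorithms of [8].

In fixed dimension, the ellipsoid method needs only $O(\log(1/\varepsilon))$ evaluations. Indeed, it reduces the dual gap $\delta=\max_{u\in\Phi}(x-u)^TF(u)$ geometrically (Nemirovski et al. [10]), and on $\mathcal M_1$ we have $g(x)\le\delta/t+125t$ for $0<t\le1$. The lower bounds below are therefore due to the descent structure itself.

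Related lower bounds concern problems without monotonicity. Jarre [6] counted the segments of descent paths for Nesterov's Chebyshev–Rosenbrock function, and Definition 3 follows his idea. Cartis et al. [2] constructed slow examples for second-order methods in nonconvex minimization. Yudin and Gasnikov [14] treated Gauss–Newton methods for nonlinear systems under a span condition.

Our proofs borrow two standard devices. The first is the choice of directions orthogonal to past queries (Nemirovsky and Yudin [11]). The second is a hidden path, built adaptively (Vavasis [13]) or at random (Bubeck and Mikulincer [1]). Here the mapping must also remain monotone, and the construction must withstand global searches.

## 3. Properties of the gap function

We first record the upper bounds. The next lemma adapts the contracted steps that Doikov and Nesterov [4] use in convex minimization.

**Lemma 1.** *Let $x,y\in\Phi$, $0<t\le1$ and $x^+=x+t(y-x)$. Then*

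$$g(x^+)\le(1-t)g(x)+\max_{u\in\Phi}\,(y-u)^TF(x^+).$$

**Proof.** Write $x^+-u=(1-t)(x-y)+(y-u)$. By monotonicity, $(x-y)^TF(x^+)\le(x-y)^TF(x)\le g(x)$. $\square$

**Proposition 1.** *On $\mathcal M_p$, a line search algorithm of arbitrarily small radius achieves $g(x^k)\le5^{p+3}(2p/k)^p$.*

**Proof.** Let $P$ be the Taylor polynomial of degree $p$ of $F$ at $x$. By Brouwer's theorem, some $y\in\Phi$ satisfies $(y-u)^TP(x+t(y-x))\le0$ for all $u\in\Phi$. Lemma 1 and Taylor's theorem give

$$g(x+t(y-x))\le(1-t)g(x)+\tfrac12\,5^{p+3}t^{p+1}.\tag{1}$$

As long as $g(x^k)>0$, take $t_k=(g(x^k)/5^{p+3})^{1/p}\le1$ and search on $[x^k,y]$. Then $g(x^{k+1})\le(1-t_k/2)g(x^k)$. Hence $t_{k+1}\le t_k(1-t_k/(2p))$, and $t_k\le2p/k$. $\square$

**Proposition 2.** *On $\mathcal M_1$, every point is joined to a point with gap at most $\varepsilon$ by a polygonal descent path with at most $\lceil2500/\varepsilon\rceil$ segments.*

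**Proof.** Take $t=g(x)/1250$ and $y$ as in (1), with $p=1$. Put $d=y-x$. By monotonicity, each function $\theta\mapsto(x+\theta d-u)^TF(x+\theta d)$ has second derivative at least $-625$. Thus

$$q(\theta)=g(x+\theta d)+625\,\theta^2/2$$

is convex. If $\theta^*$ minimizes $q$ on $[0,t]$, then $q$, and hence the gap, is nonincreasing on $[0,\theta^*]$. By (1),

$$g(x+\theta^*d)\le q(t)\le(1-g(x)/2500)\,g(x).$$

Each such segment increases $1/g$ by at least $1/2500$. $\square$

We now introduce the valley problems. Let $Y$ be either the unit ball of $\mathbb R^d$ or the cube $[-1,1]^3$, in which case $d=3$. Its support function $\|\cdot\|_*$ is the Euclidean norm or the $\ell_1$ norm, respectively. Given positive numbers $N,\lambda,G_0$ and a smooth curve $h:[0,N]\to\mathbb R^d$ with $h(0)=0$, set

$$\Phi=[0,1]\times Y,\qquad F(\xi,y)=\big(\lambda G_0(\xi-1),\ y-\lambda h(N\xi)\big).\tag{2}$$

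A point $x=(\xi,y)$ will be described by the coordinates $s=N\xi$ and $z=y/\lambda$. Direct computation gives

$$G(x):=g(x)/\lambda=\varphi(s)+\psi_y(z-h(s)),\tag{3}$$

where

$$\varphi(s)=G_0(1-s/N)^2,\qquad\psi_y(w)=\|w\|_*+y^Tw\ge0.$$

We always take $x^0=0$ and $\lambda=2\varepsilon/G_0$, so that $G(x^0)=G_0$ and $g(x^0)=2\varepsilon$. Since $(3/4)^2>1/2$,

$$s\le N/4\ \Longrightarrow\ g(x)>\varepsilon.\tag{4}$$

**Lemma 2.** *Suppose that, on $[0,N]$,*

$$\lambda G_0\le\tfrac1{16},\qquad\lambda N^2\|h'\|^2\le G_0,\qquad\lambda N^j\|h^{(j)}\|\le1\quad(2\le j\le p+1).\tag{5}$$

*Then problem (2) belongs to $\mathcal M_p$, and $\lambda\|h\|\le1/4$. Moreover, whenever $\lambda\|q\|\le1/2$,*

$$\tfrac12\|z-q\|\le\psi_y(z-q)\le2\|z-q\|_*.\tag{6}$$

**Proof.** We have $\lambda N\|h'\|\le\sqrt{\lambda G_0}\le1/4$. Hence the quadratic form of $F'$ at a vector $(\alpha,w)$ is at least

$$\lambda G_0\alpha^2-\sqrt{\lambda G_0}\,|\alpha|\,\|w\|+\|w\|^2\ge0.$$

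Integration gives $\lambda\|h\|\le1/4$, and the bounds of Definition 1 follow. For (6), note that $y^T(z-q)\le\|z-q\|_*$ and

$$y^T(z-q)=\lambda\|z-q\|^2+\lambda q^T(z-q)\ge-\tfrac12\|z-q\|.\qquad\square$$

## 4. A lower bound for descent algorithms

Fix integers $K,m,p\ge1$ and a deterministic descent algorithm of radius at most $1/(200K)$ and search dimension $m$. We use problem (2), with $Y$ the unit ball and

$$d=(m+2)K,\qquad N=200K,\qquad G_0=K,\qquad 0<\varepsilon\le c_pK^{-p}.$$

Here $c_p>0$ is small and depends only on $p$. Extend $\varphi$ by zero beyond $N$. Then $\varphi$ is nonincreasing and $|\varphi'|\le1/100$.

The algorithm has two ways to move quickly. It may hit the valley far ahead, or it may stay above the valley floor, where there is room for long steps. We build $h$ from *walls*, which prevent the first, and *bumps*, which make every long step lose a proportional amount of height.

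Let $\sigma$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $a(t)=t^2\sigma(t)$.

The construction maintains the level $\gamma=G(x^k)$ and a *frontier* $T$. All iterates so far satisfy $s\le T-1$, and $h$ is never again altered on $[0,T]$. Thus everything read in step 1 of Definition 2 is final. Initially $h=0$ and $T=1$.

Iterations are grouped into phases. For a phase that opens with frontier $T_0$ and level $\gamma_0$, define

$$r=\gamma_0-\varphi(T_0)\in[0,K],\qquad\tau=\sqrt{1+r},\qquad H=T_0+2\tau,$$

$$W(s)=20(\tau^2+s-T_0)\,\sigma\Big(\frac{s-T_0-\tau}{\tau}\Big).$$

**Construction.** An iteration begins with $T<T_0+\tau$, and the algorithm chooses $Q^k$.

1. Choose a unit vector $e$ orthogonal to the wall directions of all earlier phases. Require also that it be orthogonal to the $y$-components of all search sets of this phase, including $Q^k$. Make $W(s)e$ the wall of this phase, replacing its previous version in $h$. Let $f$ be the sum of all walls, and set
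$$U(x,b)=\min_{\|v\|\le b}\{\varphi(s)+\psi_y(z-f(s)-v)\}.$$

2. Form the compact set
$$P=\{x\in Q^k:\ T+2\le s\le H,\ \ U(x,a(s-T-1))\le\gamma\}.$$
If $P$ is empty, set $T^+=T+3$. Otherwise take $x^*\in P$ with the largest coordinate $s^*$, put $t=s^*-T$, and let $v$ attain $U(x^*,t^2)$. Add to $h$ the bump
$$a(s-T)\,\sigma\Big(2-\frac{s-T}{t}\Big)\frac{v}{t^2},\tag{7}$$
and set $T^+=T+2t+1$.

3. Return the minimizers of $G$ on $\{x\in Q^k:s\le T^+-1\}$. Update $\gamma$ and set $T\leftarrow T^+$.

4. If $T\ge T_0+\tau$, close the phase, freeze its wall, and set $T\leftarrow T_0+5\tau$.

After $K$ iterations, freeze $h$.

Step 1 imposes fewer than $d$ linear conditions, and changes $h$ only beyond $T_0+\tau>T$. Since $t\le H-T\le2\tau$, we have $T^+\le T_0+5\tau$, so the frontier never recedes. The bump (7) is supported in $[T,T+2t]$ and equals $v$ at $s^*$. Its norm at $s$ is at most $\min\{a(s-T),16\tau^2\}$. Different bumps have disjoint supports.

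**Lemma 3.** *For $c_p$ small enough, the final problem belongs to $\mathcal M_p$. Inequality (6) holds for $q=h(s)$, and for $q=f(s)+v$ with $\|v\|\le4\tau^2$ at every iteration.*

**Proof.** Let $C$ denote constants depending only on $p$. On its transition interval $[T_0+\tau,H]$, a wall satisfies $|W'|\le C\tau$ and $|W^{(j)}|\le C$ for $2\le j\le p+1$. These intervals are disjoint. Beyond $H$ we have $W'=20$, and the wall directions, at most $K$ in number, are orthonormal.

On $[T,T+1]$ a bump equals $a(s-T)v/t^2$. Beyond that interval it equals $u^2\sigma(2-u)v$, with $u=(s-T)/t$. As $\|v\|\le t^2$ and $2\le t\le2\tau$, its first derivative is at most $C\tau$, and those of orders $2$ to $p+1$ are at most $C$.

Since $\tau^2\le2K$, both $h$ and every $f$ have first derivative at most $C\sqrt K$, and derivatives of orders $2$ to $p+1$ at most $C$. With $\lambda\le2c_pK^{-p-1}$ and $c_p$ small, this gives (5) for all these curves, as well as $4\lambda\tau^2\le1/4$. Apply Lemma 2. $\square$

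**Lemma 4.** *For the final curve $h$, the set returned at step 3 is the set of global minimizers of $G$ on $Q^k$.*

**Proof.** Let $T,T^+,\gamma,e,f$ be the quantities used in steps 1 and 2 of this iteration, and let $\tilde e$ be the final wall direction of its phase. Since $x^k\in Q^k$, it suffices to show that $G(x)>\gamma$ for all $x\in Q^k$ with $s>T^+-1$.

Suppose first that $s\le H$. Then $s>T+2$ and $x\notin P$, so $U(x,a(s-T-1))>\gamma$. The walls of later phases vanish at $s$, as do all bumps created up to and including this iteration. Any later bump starts beyond $T+1$. Hence

$$h(s)=\tilde f(s)+v,\qquad\|v\|\le a(s-T-1),$$

where $\tilde f$ is $f$ with $e$ replaced by $\tilde e$.

Both $e$ and $\tilde e$ are orthogonal to $y$ and to the earlier wall directions. Some orthogonal transformation therefore fixes these vectors and sends $\tilde e$ to $e$. It preserves $\psi_y$, and so $G(x)\ge U(x,a(s-T-1))>\gamma$.

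Now suppose that $s>H$, and put $w=\tau^2+s-T_0$. A bump that is nonzero at $s$ belongs to this phase or a later one. The parameters of its phase satisfy $T_0\le T_0'\le s$ and $\gamma_0'\le\gamma_0$, so

$$\tau'^2=1+\gamma_0'-\varphi(T_0')\le\tau^2+(s-T_0)/100\le w.$$

The bump thus has norm at most $16w$. Since $\tilde e$ is orthogonal to $z$ and to all other wall directions,

$$\|z-h(s)\|\ge\tilde e^Th(s)\ge20w-16w=4w.$$

By (6), $G(x)\ge\varphi(s)+2w>\varphi(T_0)+r=\gamma_0\ge\gamma$. $\square$

**Lemma 5.** *If a closed phase has $k$ iterations and decreases $G$ by $\Delta$, then $\tau\le3k+4\Delta$.*

**Proof.** Consider an iteration that creates a bump, and let $v_0$ attain $U(x^*,(t-1)^2)\le\gamma$. Move $f(s^*)+v_0$ toward the coordinate $z^*$ of $x^*$ by the distance $2t-1$, stopping at $z^*$ if it is reached. The resulting point lies within $t^2$ of $f(s^*)$. Positive homogeneity of $\psi_y$ and (6) give

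$$G(x^*)=U(x^*,t^2)\le\max\{\varphi(s^*),\ \gamma-t/2\}.$$

The new level is at most $G(x^*)$.

If $G(x^*)\le\varphi(s^*)$ at some iteration of the phase, then $\Delta\ge\gamma_0-\varphi(T_0)=r$. In that case $\tau\le1+r\le k+\Delta$.

Otherwise, each bump decreases the level by at least $t/2$. At every iteration, $T^+-T$ is then at most $3$ plus four times the decrease. These advances add up to at least $\tau$, because the phase is closed. $\square$

**Proposition 3.** *For each $p\ge1$ there is $c_p>0$ with the following property. Let $K,m\ge1$ be integers and $0<\varepsilon\le c_pK^{-p}$. For every deterministic descent algorithm of radius at most $1/(200K)$ and search dimension $m$, some problem in $\mathcal M_p$ of dimension $(m+2)K+1$ has*

$$g(x^0)=2\varepsilon,\qquad g(x^K)>\varepsilon.$$

**Proof.** By Lemmas 3 and 4, the constructed iterates are those of the algorithm on a problem in $\mathcal M_p$. The total decrease of $G$ is at most $K$. By Lemma 5, the closed phases advance the frontier by at most $5(3K+4K)=35K$. An unfinished phase advances it by at most $\sqrt{2K}$. The final frontier is thus less than $50K=N/4$, and (4) applies. $\square$

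**Remark.** For radius $O(\varepsilon^{1/p})$ we may take $K$ of order $\varepsilon^{-1/p}$. Propositions 1 and 3 then show that the optimal dimension-free number of iterations is $\Theta(\varepsilon^{-1/p})$. In particular, the bound for Algorithm A of [8] is optimal on $\mathcal M_1$, up to a constant factor, among deterministic algorithms of radius $O(\varepsilon)$.

Since $c_p$ does not depend on $m$, the bound also covers minimization of $g$ over the convex hull of $x^0$ and all search points generated so far, one being added per iteration. It suffices to take $m=K$.

## 5. Application to the traffic assignment problem

In traffic assignment, $\Phi$ is the set of feasible link flows and $F$ is the vector of link costs (Dafermos [3]). We first consider a demand of $2$ on three parallel links.

Fix an integer $K\ge1$ and $0<\varepsilon\le10^{-7}$. Set $\beta=1/500$ and $\omega=32\pi K/\beta$, and define $\eta\in(0,1/20]$ by $\eta(1+\eta)\beta^2=2\varepsilon$. The costs are

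$$F_1=2,\qquad F_2=2+f(x_2-1),\qquad F_3=1+x_3,\qquad\text{where }f(u)=\eta\Big(u+\frac{\sin\omega u}{2\omega}\Big).\tag{8}$$

They are positive, separable and nondecreasing, since $\eta/2\le f'\le3\eta/2$. Also $|f''|\le\eta\omega/2\le2\cdot10^{10}K\varepsilon$, so the problem belongs to $\mathcal M_1$ whenever $K\le10^{-10}/\varepsilon$.

In the coordinates $u=1-x_2$ and $v=x_3-1$ we have $x_1=u-v\ge0$. Hence $u\ge0$ or $v<0$, and link 2 or link 3 is always a cheapest link. This gives

$$g=uf(u)+v^2+|v+f(u)|.\tag{9}$$

Let $x^0$ be the flow with $u=\beta$ and $v=-\eta\beta$. Its gap is $2\varepsilon$.

**Proposition 4.** *For the costs (8), every descent path from $x^0$ to a flow with gap at most $\varepsilon$ has degree greater than $K/3$. If the path is polygonal, it has more than $K$ segments.*

**Proof.** Call an arc *simple* if $u$ is constant on it, or if it traces, monotonically in $u$, the graph of a convex or concave function $v(u)$. A segment is simple. A polynomial arc of degree $q$ splits into at most $3q$ simple arcs at the isolated zeros of $u'$ and $u'v''-u''v'$. It is therefore enough to show that more than $K$ simple arcs are needed.

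If $u\ge3\beta/4$, then $g\ge9\eta\beta^2/16>\varepsilon$. The path must thus cross the interval $[3\beta/4,\beta]$. Divide this interval into $2K$ blocks of length $4\pi/\omega$. To each block associate the part of the path between its first visits to the two endpoints. These parts do not overlap in time. Call a block *plain* if its part lies within one simple arc.

Consider a plain block, and put $w=v+f(u)$ and $a=\eta/(2\omega)$. At four equally spaced points of the block, $\sin\omega u$ takes the values $1,-1,1,-1$. The two second differences of $f$ at these points are $4a$ and $-4a$. Those of $v$ are both nonnegative or both nonpositive. One second difference of $w$ therefore has modulus at least $4a$. Writing $\operatorname{osc}$ for the maximum minus the minimum on the block, we obtain

$$\operatorname{osc}w\ge2a,\qquad\operatorname{osc}|w|\ge\tfrac12\operatorname{osc}w,$$

the second inequality by continuity.

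On the block we have $0\le f\le\eta\beta$ and $|w|\le2\varepsilon\le\eta\beta$, hence $|v|\le2\eta\beta$. The block has length $8\pi a/\eta$, so

$$\operatorname{osc}(uf)\le20\pi\beta a,\qquad\operatorname{osc}(v^2)\le4\eta\beta\,(\operatorname{osc}w+12\pi a).$$

It follows from (9) that

$$\operatorname{osc}g\ge(1-8\eta\beta-20\pi\beta-48\pi\eta\beta)\,a\ge a/2.$$

Since $g$ is nonincreasing along the path, it falls by at least $a/2$ on every plain block. But $Ka/2=\eta\beta/(128\pi)>2\varepsilon$, so fewer than $K$ blocks are plain. Each of the remaining blocks, more than $K$ in number, has a junction of simple arcs in the interior of its part. $\square$

**Remark.** By Propositions 2 and 4, the worst-case degree of an optimal descent path on $\mathcal M_1$ is $\Theta(1/\varepsilon)$. The mapping (8) is the gradient of a convex function, which decreases along the single segment from $x^0$ to the equilibrium. The obstruction thus comes from the gap function.

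If $\varepsilon$ is fixed and $K\to\infty$, then $F$ and $F'$ remain bounded and $F$ remains uniformly strongly monotone on $\Phi$. These data alone therefore give no bound on the degree.

A global line search may jump over an increase of $g$, so Proposition 4 does not apply to it. To treat such searches on a fixed network, we use problem (2) with $Y=[-1,1]^3$.

This problem is an asymmetric assignment problem with unit demand on four pairs of parallel links placed in series. The first pair carries flows $\xi$ and $1-\xi$, at costs $3+F_\xi$ and $3$. The other pairs carry flows $(1\pm y_j)/2$, at costs $3\pm F_{y_j}$. The two problems have the same gap function.

Given $K\ge1$, choose $N=2^J\in[40K,80K)$ and put

$$\Lambda=J+1,\qquad b=c_0/\Lambda^2,\qquad G_0=bN/100,\qquad a_i=2^i\min\{2^i,\sqrt N\}.$$

The absolute constant $c_0\le1$ is fixed below, and $C$ now denotes absolute constants independent of $c_0$. Let $B$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ outside $(-1,2)$. Define

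$$h(s)=\sum_{i=0}^{J}\ \sum_{l=1}^{N/2^i}a_i\,B(2^{-i}s-l)\,\zeta_{il},\tag{10}$$

where the $\zeta_{il}$ are independent and uniform in the unit ball of $\mathbb R^3$.

At most three terms of each scale $i$ are active at any point. Hence $h$, with or without any one of its terms, satisfies

$$h(0)=0,\qquad\|h'\|\le C\Lambda\sqrt N,\qquad\|h''\|\le C\Lambda.\tag{11}$$

Assume that $\varepsilon\le c/(K\log^6(2K))$, with $c$ small in terms of $c_0$. Then (5) holds with $p=1$, and $2\lambda a_i\le1/4$ for all $i$.

The next lemma says that a search is unlikely to end just below a prescribed level.

**Lemma 6.** *Fix $(i,l)$, all coefficients in (10) except $\zeta_{il}$, a segment $Q\subset\Phi$ and a level $\gamma\le G_0$. Let $I=[l2^i,(l+1)2^i]\cap[0,N]$ and $\delta=b2^i$. Then*

$$\Pr\big\{\gamma-\delta\le\min\{G(x):x\in Q,\ s\in I\}\le\gamma\big\}\le C\Lambda b\,2^{-i}.$$

**Proof.** We may assume that $Q$ has a point with $s\in I$. Write $a=a_i$. On $I$ we have $h=f+v$, where $f$ is fixed and $v$ is uniform in the ball of radius $a$. Denote the minimum by $\mu(v)$, and set

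$$E=\{\|v\|\le a:\ \gamma-\delta\le\mu(v)\le\gamma\},\qquad V=\{\|v\|\le2a:\ \mu(v)\le\gamma\},$$

$$r=\gamma-\min_I\varphi,\qquad R=\min\{a,\max\{r,\delta\}\}\le\min\{a,N\}.$$

For $\|v\|\le2a$ we have $\lambda\|f+v\|\le1/2$, so (6) applies.

We first claim that

$$\operatorname{vol}V\le C\Lambda aR^2.\tag{12}$$

This is clear if $R=a$. Otherwise $r\le R<a$. Consider the curve traced by $z-f(s)$ for $x\in Q$ with $s\in I$. By (6), $V$ lies within distance $2R$ of the part of this curve that has norm at most $4a$.

By (11), $f$ differs on $I$ from its tangent at the left endpoint by a function whose norm and total variation are at most $C\Lambda a$. Along $Q$, the curve is therefore an affine function plus a remainder of that size. Its relevant part lies over the subsegment on which the affine function has norm at most $C\Lambda a$, and over this subsegment the curve has length at most $C\Lambda a$. Thus $C\Lambda a/R$ balls of radius $3R$ cover $V$, which proves (12).

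We next claim that

$$\operatorname{vol}E\le216\,(\delta/R)\operatorname{vol}V.\tag{13}$$

If $r\le4\delta$, this follows from $E\subset V$ and $R\le4\delta$. Suppose that $r>4\delta$, so that $R\le r$.

Take $v\in E$ and a point attaining $\mu(v)$, and put $w=z-f(s)-v$. Since $\varphi$ varies by at most $\delta$ on $I$, we have $2\|w\|_1\ge\psi_y(w)\ge r-2\delta\ge r/2$. One of the six signed coordinate vectors $e$ therefore satisfies $e^Tw\ge R/12$. Let $E_e$ be the compact set of those $v\in E$ for which this holds at some minimizer.

For such a minimizer, $e^Ty=\lambda e^Tw+\lambda e^T(f+v)\ge-1/2$. For $0\le\theta\le R/12$ we get

$$\psi_y(w-\theta e)=\psi_y(w)-\theta(1+e^Ty),\qquad\text{hence}\qquad\mu(v+\theta e)\le\gamma-\theta/2.$$

In particular, $v+\theta e\in V\setminus E$ when $3\delta\le\theta\le R/12$. The translates $E_e+3j\delta e$, for integers $0\le j\le R/(36\delta)$, are thus disjoint subsets of $V$. Summing over the six vectors $e$ gives (13).

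By (12) and (13), the probability is at most $C\Lambda\delta R/a^2$. Finally $R/a^2\le4^{-i}$: use $R\le a$ when $2^i\le\sqrt N$, and $R\le N$ otherwise. $\square$

As usual for randomized algorithms, we take the decision rules to be measurable and defined on all histories.

**Proposition 5.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $0<\varepsilon\le c/(K\log^6(2K))$. The random problem (2), (10) belongs to $\mathcal M_1$ and has $g(x^0)=2\varepsilon$. For every deterministic or randomized line search algorithm of radius at most $1/(200K)$,*

$$\Pr\{g(x^K)>\varepsilon\}\ge\tfrac12.$$

**Proof.** Membership in $\mathcal M_1$ follows from Lemma 2. By conditioning on its random choices, we may assume that the algorithm is deterministic. Let $s_k^*$ be the largest coordinate $s$ of a minimizer on $Q^k$, and define increasing integers

$$S_0=1,\qquad S_{k+1}=\max\{S_k+1,\ \lceil s_k^*\rceil+1\}.$$

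For each integer $S\in[1,N]$, consider an auxiliary run in which every search is restricted to $s\le S-1$. Stop it at the first $k$ for which its own counter $S_k$ is at least $S$, just after $Q^k$ is chosen. Record $Q_S=Q^k$ and $\gamma_S=G(x^k)$.

This pair depends only on the restriction of $h$ to $[0,S]$. Moreover, if $S_k=S$ in the true run, then all earlier minimizers had $s\le S-1$. The two runs then agree, and $(Q^k,G(x^k))=(Q_S,\gamma_S)$.

Consider the triples $(S,i,l)$ in which $(i,l)$ indexes a term of (10) and

$$S+2^i<l2^i\le S+4\cdot2^i.\tag{14}$$

There are at most three for each pair $(S,i)$. The term $(i,l)$ vanishes on $[0,S]$, so $(Q_S,\gamma_S)$ does not depend on $\zeta_{il}$. Call the triple *exceptional* if the event of Lemma 6 occurs for $Q_S$ and $\gamma_S$. Let $Z$ be the sum of $2^i$ over the exceptional triples. Lemma 6 gives

$$\mathbb E Z\le3N\Lambda\cdot C\Lambda b=3Cc_0N.$$

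Fix $c_0$ so that this is at most $N/200$. Then $Z\le N/100$ with probability at least $1/2$.

Now take an iteration of the true run, and put $t=s_k^*-S_k$. If $t\le2$, then $S_{k+1}-S_k\le3$. Otherwise choose $i$ with $2^{i+1}<t\le2^{i+2}$, and put $l=\lfloor2^{-i}s_k^*\rfloor$. Then $(S_k,i,l)$ satisfies (14), and $S_{k+1}-S_k\le5\cdot2^i$. The minimum in Lemma 6 equals $G(x^{k+1})$. So either the triple is exceptional, or the iteration decreases $G$ by more than $b2^i$.

The $S_k$ are distinct, and the total decrease of $G$ is at most $G_0$. When $Z\le N/100$, we conclude that

$$S_K\le1+3K+\frac{5G_0}{b}+5Z\le\frac N{10}+\frac N{20}+\frac N{20}<\frac N4.$$

The result follows from (4). $\square$

Finally, we note that all these bounds count searches or path pieces, and not the shortest path computations made within an iteration. We do not know whether the logarithmic factor in Proposition 5 can be removed.
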